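\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\C}{\mathfrak{C}}
\newcommand{\id}{\mathsf{Id}}
\newcommand{\ex}{{\textstyle\coprod}}
\newcommand{\sq}{\sqsubseteq}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Wc}{\mathbf{W}'}
\newcommand{\Gi}{\Gamma_{\infty}}
\newcommand{\Di}{\Delta_{\infty}}
\newcommand{\rl}[3]{\dfrac{#1}{#2}\;{\scriptstyle #3}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Cut Elimination for Unreliable Actions:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We reconsider White's cut elimination theorem for a sequent calculus of actions which may fail. For the rules as printed the theorem is false, in two independent ways, whenever the base category has a non-total arrow. We correct the calculus by giving the left existential rule a premise for the case of failure, and by adding two structural rules which White's system derives using cut. We then prove cut elimination for the corrected calculus, for all sequents and over all of White's base categories. The proof is a single countermodel construction, with no inversion lemma and no permutation of inferences. Over a countable base, with countably many atoms, it also gives completeness for models in sets and partial functions.
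\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background}

This paper is about the typed classical logic which \citet{white12} introduced for actions that need not succeed. Its types and actions are the objects and arrows of a category of partial maps. Each action $f$ gives a substitution operator $f^*$ and an existential quantifier $\ex_f$. White's main proof-theoretic claim is that his sequent calculus has cut elimination when the base category has weak comma objects. His argument is syntactic. It uses a modified height for proofs, an inversion lemma in ten parts, the pasting of comma squares, and an induction on depth and degree. He reports an earlier proof for total actions, by deep inference \citep{white08}. We know of no other proof for partial actions.

We cannot prove the theorem exactly as it is stated, because it is false: Section~\ref{sec:counter} gives two counterexamples, each derived with a single cut. What we prove, in Theorem~\ref{thm:cut}, is the same statement for a corrected calculus. We place no restriction on the sequents or cut formulae, and we assume less about the base than White does. The correction does change the set of provable sequents. This is unavoidable if the logic is to describe partial functions, since the printed rules prove that no action ever fails.

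Our method is that of \citet{beth55}, \citet{hintikka55} and \citet{schuette56}: a sequent with no cut-free proof is saturated, and a countermodel is read off from the result. Term models go back to \citet{henkin49}. Categorical versions, in which witnesses are adjoined by directed colimits and the elements of the model are arrows, are given by \citet{guffanti23} and \citet{ag26}; they prove model existence for doctrines over categories with finite products, a setting in which cut is built in. The work to be done here is to handle definedness and equality of partial terms when cut is not available.

\subsection{Success and Failure}

Think of an action as a partial function on possible worlds. Then $f^*P$ is the weakest liberal precondition of \citet{dijkstra76}: it holds at $x$ if $fx$ is undefined or satisfies $P$. In particular, $f^*\bot$ says that $f$ fails. The formula $\ex_gP$ describes the image of $P$ under $g$.

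Two observations guide what follows. First, $f^*\ex_gP$ can hold simply because $f$ fails, and in that case it provides no witness. The left rule for $\ex$ has to allow for this. Secondly, $f^*Q$ can be false only where $f$ succeeds, whatever $Q$ may be. So the right hand side of a sequent that we want to refute tells us which actions have to succeed. We shall build the countermodel from exactly those actions.

\section{Base Categories}

We recall from \citet{cl02} that a \emph{restriction category} assigns to each arrow $f:A\to B$ an arrow $\overline f:A\to A$ such that, whenever the composites exist,
\[
f\overline f=f,\qquad \overline f\,\overline g=\overline g\,\overline f,\qquad
\overline{g\overline f}=\overline g\,\overline f,\qquad \overline g f=f\,\overline{gf}.
\]
We write $f\sq g$ if $f=g\overline f$, and call $f$ \emph{total} if $\overline f=\id$. We use the following standard consequences of the axioms. The relation $\sq$ is a partial order, preserved by composition on both sides and by $f\mapsto\overline f$. The arrow $\overline f$ is idempotent, is its own restriction, and satisfies $\overline{gf}\sq\overline f\sq\id$. Total arrows are maximal and closed under composition, and if $gf$ is total then so is $f$.

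\begin{definition}
A \emph{base} is a restriction category $\C$ with a class of \emph{distinguished squares} $(f,g,p,q)$, where
\[
A\xrightarrow{\,f\,}B\xleftarrow{\,g\,}C,\qquad A\xleftarrow{\,p\,}D\xrightarrow{\,q\,}C .
\]
Every pair $f,g$ with a common target must have at least one such square, and each square must satisfy:
\begin{description}
\item[(B1)] $fp\sq gq$;
\item[(B2)] if $\phi:S\to A$ and $\psi:S\to C$ satisfy $f\phi=g\psi$ and $\overline\phi=\overline\psi=\overline{f\phi}$, then there is $z:S\to D$ with $pz=\phi$ and $qz=\psi$.
\end{description}
\end{definition}

\begin{example}\label{ex:comma}
White works over partial cartesian categories \citep{carboni87} with \emph{weak comma objects}. A weak comma object for $f,g$ is a square with $p,q$ total and $fp\sq gq$, such that whenever $f\phi\sq g\psi$ there is a unique $z$ with $pz=\phi\overline\psi$ and $qz=\psi\overline\phi$. When $\overline\phi=\overline\psi$ these equations become those of (B2). So each of White's categories is a base, with the comma squares distinguished. For sets and partial functions,
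\[
D=\{(a,c)\mid \text{if $fa$ is defined then $gc$ is defined and equal to it}\}.
\]
\end{example}

\begin{example}\label{ex:nocomma}
Every partial cartesian category can be made into a base, whether or not it has comma objects. Such a category has meets $\sqcap$ of parallel arrows, preserved by precomposition. It also has projections and pairing with $\pi_1\langle\phi,\psi\rangle=\phi\overline\psi$ and $\pi_2\langle\phi,\psi\rangle=\psi\overline\phi$ \citep{carboni87,cl07}. Put
\[
m=f\pi_1\sqcap g\pi_2,\qquad p=\pi_1\overline m,\qquad q=\pi_2\overline m .
\]
Then $fp=m=gq$. Given $\phi,\psi$ as in (B2), let $z=\langle\phi,\psi\rangle$. We have $mz=f\phi$, so $pz=\pi_1z\,\overline{mz}=\phi\,\overline{f\phi}=\phi$, and likewise $qz=\psi$.
\end{example}

\section{The Sequent Calculus}

\subsection{Notational Conventions}

Fix a base $\C$. Formulae are typed by its objects. They are built from typed atoms, $\top$ and $\bot$ by $\land$, $\lor$ and $\lnot$ within each type, and by two operators for each $f:A\to B$: if $Q$ has type $B$ then $f^*Q$ has type $A$, and if $P$ has type $A$ then $\ex_fP$ has type $B$. White also allows formulae $\prod_fP$ but gives no rules for them, so we count them as atoms.

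A sequent $\Gamma\vdash\Delta$ consists of two finite sets of formulae, all of one type. At the outermost level of a formula in a sequent we identify
\[
f^*g^*P=(gf)^*P,\qquad \id^*P=P .
\]
These conventions absorb White's contraction rules and his eight rules for composites and identities. They do not affect provability, with or without cut.

Substitution acts on sets of formulae elementwise, except that on the right of a sequent $f^*\emptyset=\{f^*\bot\}$. This is the definition which accompanies White's rules. (His table of formation rules adds $f^*\bot$ to nonempty succedents as well. The counterexamples of Section~\ref{sec:counter} work on either reading.)

\subsection{The Rules}

We write $\W$ for White's calculus, which is shown in Table~\ref{tab:rules}. He also lists versions of the propositional rules without the prefix $f^*$, and a special case of $\bot$L. These follow from the rules shown by taking $f=\id$ and using weakening and $\bot$L.

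\begin{table}[t]
\small
\begin{gather*}
\rl{}{\Gamma,P\vdash P,\Delta}{\mathrm{Ax}}\qquad
\rl{}{\Gamma,\bot\vdash\Delta}{\bot\mathrm L}\qquad
\rl{}{\Gamma\vdash f^*\top,\Delta}{\top\mathrm R}\\[7pt]
\rl{\Gamma\vdash\Delta}{\Gamma,\Gamma'\vdash\Delta,\Delta'}{\mathrm{Wk}}\qquad
\rl{\Gamma\vdash\Delta}{f^*\Gamma\vdash f^*\Delta}{\mathrm{Sub}}\\[7pt]
\rl{\Gamma,f^*P,f^*Q\vdash\Delta}{\Gamma,f^*(P\land Q)\vdash\Delta}{\land\mathrm L}\qquad
\rl{\Gamma\vdash f^*P,\Delta\quad\Gamma\vdash f^*Q,\Delta}{\Gamma\vdash f^*(P\land Q),\Delta}{\land\mathrm R}\\[7pt]
\rl{\Gamma,f^*P\vdash\Delta\quad\Gamma,f^*Q\vdash\Delta}{\Gamma,f^*(P\lor Q)\vdash\Delta}{\lor\mathrm L}\qquad
\rl{\Gamma\vdash f^*P,f^*Q,\Delta}{\Gamma\vdash f^*(P\lor Q),\Delta}{\lor\mathrm R}\\[7pt]
\rl{\Gamma,f^*\bot\vdash\Delta\quad\Gamma\vdash f^*P,\Delta}{\Gamma,f^*\lnot P\vdash\Delta}{\lnot\mathrm L}\qquad
\rl{\Gamma,f^*P\vdash f^*\bot,\Delta}{\Gamma\vdash f^*\lnot P,\Delta}{\lnot\mathrm R}\\[7pt]
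\rl{p^*\Gamma,q^*P\vdash p^*\Delta}{\Gamma,f^*\ex_gP\vdash\Delta}{\coprod\mathrm L}\qquad
\rl{\Gamma\vdash\tau^*P,\Delta\quad f\sq g\tau}{\Gamma\vdash f^*\ex_gP,\Delta}{\coprod\mathrm R}\\[7pt]
\rl{\Gamma,f^*P\vdash\Delta\quad f\sq g}{\Gamma,g^*P\vdash\Delta}{\sq\mathrm L}\qquad
\rl{\Gamma\vdash g^*P,\Delta\quad f\sq g}{\Gamma\vdash f^*P,\Delta}{\sq\mathrm R}\\[7pt]
\rl{\Gamma,g^*\Gamma'\vdash g^*\Delta',\Delta\quad f\sq g}{\Gamma,f^*\Gamma'\vdash f^*\Delta',\Delta}{\sq\mathrm{LR}}\\[7pt]
\rl{\Gamma\vdash g^*P,\Delta\quad\Gamma',f^*P\vdash\Delta'\quad f\sq g}{\Gamma,\Gamma'\vdash\Delta,\Delta'}{\mathrm{cut}}
\end{gather*}
\caption{The Calculus $\W$. In $\coprod$L, $(f,g,p,q)$ is a distinguished square.}\label{tab:rules}
\end{table}

\begin{definition}\label{def:corrected}
The \emph{corrected calculus} $\Wc$ is obtained from $\W$ by replacing $\ex$L with
\[
\rl{\Gamma,f^*\bot\vdash\Delta\qquad p^*\Gamma,q^*P\vdash p^*\Delta}{\Gamma,f^*\ex_gP\vdash\Delta}{\coprod\mathrm L^+}
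\]
for distinguished $(f,g,p,q)$, and by adding
\[
\rl{\Gamma\vdash f^*P,f^*Q,\Delta\qquad f\sq g}{\Gamma\vdash g^*P,f^*Q,\Delta}{\mathrm{Ext}}
\qquad\qquad
\rl{\Gamma\vdash\bot}{\Gamma\vdash{}}{\bot\mathrm R}.
\]
\end{definition}

The new premise of $\ex\mathrm L^+$ is the one which $\lnot$L already has. The rule Ext says that, where $f$ succeeds, it can be replaced by an extension. The rule $\bot$R merely disposes of empty succedents.

\begin{remark}\label{rem:ext}
Both added rules are derivable in $\W$ using cut. For $\bot$R, cut against $\bot$L. For Ext, apply $\sq$LR to the axiom $g^*P\vdash g^*Q,g^*P$ to obtain $f^*P\vdash f^*Q,g^*P$, and cut this against the premise. The additions do not spoil the subformula property. By inspection of the rules, every formula in a cut-free proof in $\Wc$ is $u^*X$, where $X$ is $\bot$ or a subformula of the conclusion.
\end{remark}

\section{Semantics}

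\subsection{Definitions}

\begin{definition}
A \emph{structure} $M$ assigns a set $M(A)$ to each object $A$, a subset of $M(A)$ to each atom of type $A$, and a partial function $x\mapsto fx$ from $M(A)$ to $M(B)$ to each $f:A\to B$. Identities and composition must be preserved, and if $f\sq g$ and $fx$ is defined then $gx$ must be defined and equal to $fx$.

A structure is a \emph{model} if, for every distinguished square $(f,g,p,q)$, whenever $fx$ and $gy$ are defined and equal there is $z$ with $pz=x$ and $qz=y$.
\end{definition}

The category of sets and partial functions, with any interpretation of the atoms, is a model over itself.

\begin{definition}
For $x\in M(A)$ and $P$ of type $A$, the relation $x\Vdash P$ is defined classically for atoms, $\top$, $\bot$, $\land$, $\lor$ and $\lnot$, and otherwise by
\begin{align*}
x\Vdash f^*P&\quad\text{iff}\quad \text{$fx$ is undefined or $fx\Vdash P$},\\
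x\Vdash\ex_gP&\quad\text{iff}\quad \text{$x=gy$ for some $y$ with $y\Vdash P$}.
\end{align*}
We say that $x$ \emph{refutes} $\Gamma\vdash\Delta$ if it satisfies every member of $\Gamma$ and no member of $\Delta$. A sequent is \emph{valid} in $M$ if no element refutes it.
\end{definition}

Since $M$ is functorial, $\Vdash$ respects our identifications of formulae.

\subsection{Soundness}

\begin{proposition}\label{prop:sound}
Every rule of $\Wc$ other than $\ex\mathrm L^+$ preserves validity in every structure, and $\ex\mathrm L^+$ preserves validity in every model.
\end{proposition}

\begin{proof}
The axioms cannot be refuted. For each other rule we suppose that $x$ refutes the conclusion, and refute a premise.
\begin{description}
\item[Wk, $\bot$R and the connectives.] Here $x$ refutes a premise, because $f^*$ commutes with $\land$ and $\lor$, and $f^*\lnot P$ holds exactly where $f^*\bot\lor\lnot f^*P$ does.
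\item[$\sq$L, $\sq$R and cut.] Again $x$ refutes a premise, because for $f\sq g$, $x\Vdash g^*P$ implies $x\Vdash f^*P$.
\item[Sub, $\sq$LR and Ext.] The succedent of the conclusion contains a formula beginning with $f^*$, so $fx$ is defined. For Sub, $fx$ refutes the premise. For the other two, $fx=gx$, so $x$ does.
\item[$\coprod$R.] Here $fx$ is defined, so $\tau x$ is defined and $fx=g(\tau x)$. As $fx\nVdash\ex_gP$, we have $\tau x\nVdash P$, and $x$ refutes the premise.
\item[$\coprod\mathrm L^+$.] If $fx$ is undefined, $x$ refutes the first premise. Otherwise $fx=gy$ with $y\Vdash P$. In a model there is $z$ with $pz=x$ and $qz=y$, and $z$ refutes the second premise.\qedhere
\end{description}
\end{proof}

\subsection{Completeness}

In this subsection the base and the set of atoms are countable. Call a sequent \emph{open} if it has no cut-free proof in $\Wc$.

\begin{definition}
A \emph{chain} is a sequence of open sequents $\Gamma_n\vdash\Delta_n$, of types $A_n$, together with arrows $p_n:A_{n+1}\to A_n$ such that $p_n^*\Gamma_n\subseteq\Gamma_{n+1}$ and $p_n^*\Delta_n\subseteq\Delta_{n+1}$.

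A \emph{term} of type $B$ is a sequence of arrows $u_n:A_n\to B$, defined for all large $n$, with $u_{n+1}=u_np_n$. We identify terms which eventually agree. Thus any arrow $A_n\to B$ generates a term, and any arrow $f:B\to B'$ sends $u$ to a term $fu$.

We write $u\sq v$, $u^*P\in\Gi$ or $u^*P\in\Di$ if, respectively, $u_n\sq v_n$, $u_n^*P\in\Gamma_n$ or $u_n^*P\in\Delta_n$ holds for some $n$, and hence for all larger $n$. A term $u$ is \emph{live} if $u^*P\in\Di$ for some $P$.
\end{definition}

\begin{lemma}[Saturation]\label{lem:sat}
Every open sequent $\Gamma_0\vdash\Delta_0$ with $\Delta_0\neq\emptyset$ begins a chain with the following properties, for all terms and formulae of the appropriate types.
\begin{description}
\item[(H0)] No $u^*P$ is in both $\Gi$ and $\Di$; $u^*\top\notin\Di$; and $u^*\bot\notin\Gi$ if $u$ is live.
\item[(H1)] If $u^*(P\land Q)\in\Gi$, then $u^*P$ and $u^*Q$ are in $\Gi$; similarly for $\lor$ and $\Di$.
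\item[(H2)] If $u^*(P\land Q)\in\Di$, then $u^*P$ or $u^*Q$ is in $\Di$; similarly for $\lor$ and $\Gi$.
\item[(H3)] If $u^*\lnot P\in\Gi$, then $u^*\bot\in\Gi$ or $u^*P\in\Di$. If $u^*\lnot P\in\Di$, then $u^*P\in\Gi$.
\item[(H4)] If $u^*\ex_gP\in\Gi$, then $u^*\bot\in\Gi$, or there is $v$ with $u\sq gv$ and $v^*P\in\Gi$.
\item[(H5)] If $u^*\ex_gP\in\Di$ and $u\sq gv$, then $v^*P\in\Di$.
\item[(H6)] If $u\sq v$ and $u^*P\in\Di$, then $v^*P\in\Di$.
\item[(H7)] If $u\sq v$, $u^*Q\in\Di$ and $v^*P\in\Di$, then $u^*P\in\Di$.
\end{description}
\end{lemma}

\begin{proof}
Every chain satisfies (H0). Indeed, a violation would appear at some stage $n$, and then $\Gamma_n\vdash\Delta_n$ would be an axiom or a weakening of $u_n^*\bot\vdash u_n^*P$. This last sequent follows from $\bot$L by Sub.

A \emph{task at stage $m$} is an instance of the hypothesis of one of (H1)--(H7) which holds in $\Gamma_m\vdash\Delta_m$, with arrows out of $A_m$ in place of terms. Precomposition with $p_m,p_{m+1},\dots$ turns it into a task at each later stage. The tasks at a stage form a countable set, which is nonempty since we may take $u=v=\id$ in (H6). We enumerate them, allowing repetitions, as soon as the stage is constructed. Fix a surjection $n\mapsto(m,k)$ from $\mathbb N$ to $\mathbb N^2$ with $m\leq n$. At step $n$ we carry the $k$th task of stage $m$ forward to stage $n$, and deal with it as follows.

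The task determines an instance of a rule: a propositional rule for (H1)--(H3), and $\ex\mathrm L^+$, $\ex$R, $\sq$R and Ext for (H4)--(H7) respectively. For (H4) we choose any distinguished square $(u_n,g,p,q)$. We take the whole of $\Gamma_n$ and $\Delta_n$ as side formulae, so that the conclusion of the instance is $\Gamma_n\vdash\Delta_n$. This sequent is open, so some premise is open. Let that premise be $\Gamma_{n+1}\vdash\Delta_{n+1}$.

If it is the second premise of $\ex\mathrm L^+$, put $p_n=p$. Then $q^*P\in\Gamma_{n+1}$, and $u_{n+1}=u_np\sq gq$ by (B1), so $q$ generates the term $v$ required by (H4). In every other case put $p_n=\id$: the premise extends $\Gamma_n\vdash\Delta_n$ and contains the required formulae.

Any hypothesis about terms in (H1)--(H7) holds at some finite stage, and so is eventually dealt with.
\end{proof}

Fix such a chain. Since $(fu)^*P=u^*(f^*P)$, we have
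\begin{equation}\label{eq:prefix}
\text{if $fu$ is live, then $u$ is live.}
\end{equation}
By (H6) and (H7),
\begin{equation}\label{eq:same}
\text{if $w$ is live and $w\sq u$, then $w^*P\in\Di$ iff $u^*P\in\Di$, for all $P$.}
\end{equation}
Under the hypothesis of \eqref{eq:same}, then, $u$ is live. Taking $P$ of the form $f^*Q$, we also see that $fw$ is live iff $fu$ is.

\begin{definition}
For live terms $u,v$ of the same type, write $u\sim v$ if some live $w$ has $w\sq u$ and $w\sq v$. The \emph{term model} $M$ is given as follows.
\begin{description}
\item[Elements] $M(B)$ is the set of $\sim$-classes $[u]$ of live terms of type $B$.
\item[Actions] $f[u]=[fu]$ if $fu$ is live, and $f[u]$ is undefined otherwise.
\item[Atoms] $[u]$ satisfies the atom $P$ iff $u^*P\notin\Di$.
\end{description}
\end{definition}

\begin{lemma}\label{lem:model}
$M$ is well defined, and is a model.
\end{lemma}

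\begin{proof}
Clearly $\sim$ is reflexive and symmetric. For transitivity, let $w\sq u,v$ and $w'\sq v,t$, with $w,w'$ live, and take a stage $n$ at which these inequalities hold. Let $e$ and $i$ be the terms of type $A_n$ generated by $\overline{w'_n}$ and $\id_{A_n}$. As $w'_ne=w'$, the term $e$ is live by \eqref{eq:prefix}. As $e\sq i$ and $w_ni=w$ is live, $w_ne$ is live by \eqref{eq:same}. Now
\[
w_ne\sq w\sq u\qquad\text{and}\qquad w_ne\sq v_ne=w'\sq t,
\]
so $u\sim t$.

Suppose that $w$ witnesses $u\sim v$. By \eqref{eq:same}, the clause for atoms gives the same answer for $u$ and $v$. Also by \eqref{eq:same}, if one of $fu$, $fv$, $fw$ is live then all are, and in that case $fw$ witnesses $fu\sim fv$. So atoms and actions are well defined. Identities are preserved, and composition is preserved by \eqref{eq:prefix}. If $f\sq g$ and $fu$ is live, then $fu\sq gu$, so $gu$ is live and $fu\sim gu$. Thus $M$ is a structure.

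Finally, let $(f,g,p,q)$ be distinguished and let $f[u]=g[v]$. Take a live $w$ with $w\sq fu$ and $w\sq gv$, and a stage $n$ at which these inequalities hold. Put $\phi=u_n\overline{w_n}$ and $\psi=v_n\overline{w_n}$. Then $f\phi=w_n=g\psi$. Since $\overline{w_n}\sq\overline{fu_n}\sq\overline{u_n}$, we have $\overline\phi=\overline{u_n}\,\overline{w_n}=\overline{w_n}$, and likewise $\overline\psi=\overline{w_n}$. So (B2) applies. The arrow it provides generates a term $z$ with
\[
pz\sq u,\qquad qz\sq v,\qquad fpz=w=gqz .
\]
By \eqref{eq:prefix} the terms $pz$, $qz$ and $z$ are live. Hence $p[z]=[u]$ and $q[z]=[v]$.
\end{proof}

\begin{lemma}\label{lem:truth}
Let $u$ be live. If $u^*P\in\Gi$ then $[u]\Vdash P$, and if $u^*P\in\Di$ then $[u]\nVdash P$.
\end{lemma}

\begin{proof}
We use induction on $P$, for all $u$ at once. By (H0), $u^*\bot\notin\Gi$, so that alternative never occurs in (H3) or (H4). Atoms, $\top$ and $\bot$ are then covered by (H0), and $\land$, $\lor$ and $\lnot$ by (H1)--(H3) and the inductive hypothesis.

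Let $P=f^*Q$, so that $u^*P=(fu)^*Q$. If $fu$ is live, apply the inductive hypothesis to $fu$ and $Q$. If it is not, then $u^*P\notin\Di$, and $[u]\Vdash P$ because $f[u]$ is undefined.

Let $P=\ex_gQ$, and suppose that $u^*P\in\Gi$. By (H4) there is $v$ with $u\sq gv$ and $v^*Q\in\Gi$. By \eqref{eq:same} and \eqref{eq:prefix}, $gv$ and $v$ are live, and so $g[v]=[u]$. By induction $[v]\Vdash Q$, so $[u]\Vdash P$.

Suppose instead that $u^*P\in\Di$, and consider any $[v]$ with $g[v]=[u]$. Take a live $w$ with $w\sq u$ and $w\sq gv$. Then $w^*\ex_gQ\in\Di$ by \eqref{eq:same}, so $v^*Q\in\Di$ by (H5). By induction $[v]\nVdash Q$. Hence $[u]\nVdash P$.
\end{proof}

\begin{theorem}\label{thm:complete}
Over a countable base, with countably many atoms, every sequent which is valid in all models has a cut-free proof in $\Wc$.
\end{theorem}

\begin{proof}
Let $\Gamma_0\vdash\Delta_0$ be open. If $\Delta_0$ is empty, replace it by $\{\bot\}$; the result is open by $\bot$R, and has the same refutations. Form a chain by Lemma~\ref{lem:sat}. The term $u$ generated by $\id_{A_0}$ is live because $\Delta_0\ne\emptyset$. By Lemmas~\ref{lem:model} and~\ref{lem:truth}, $[u]$ refutes the sequent in a model.
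\end{proof}

\subsection{Cut Elimination}

We now drop the countability assumptions.

\begin{theorem}\label{thm:cut}
Over any base, and in particular over any partial cartesian category with weak comma objects, every sequent provable in $\Wc$ has a cut-free proof in $\Wc$.
\end{theorem}

\begin{proof}
A proof involves finitely many atoms, objects, arrows and distinguished squares. Close these under identities, composition, restriction, a choice of one distinguished square for each pair $f,g$ with a common target, and a choice of one $z$ for each instance of (B2). After $\omega$ rounds we have a countable base $\C_0\subseteq\C$. Its order agrees with that of $\C$, being defined by the equation $f=g\overline f$.

The given proof is a proof over $\C_0$. By Proposition~\ref{prop:sound} its conclusion is valid in all models over $\C_0$. By Theorem~\ref{thm:complete} the conclusion has a cut-free proof over $\C_0$, and this is also a cut-free proof over $\C$.
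\end{proof}

The corrected calculus keeps the adjunction $\ex_g\dashv g^*$, while the Beck-Chevalley condition acquires a term for failure.

\begin{corollary}
In $\Wc$, $\ex_gP\vdash Q$ is provable iff $P\vdash g^*Q$ is. For every distinguished square $(f,g,p,q)$,
\[
f^*\ex_gP\ \dashv\vdash\ f^*\bot\lor\ex_p\,q^*P .
\]
\end{corollary}

\begin{proof}
Pass as above to a countable base containing the formulae, square and any given proof. It is then enough to argue in models. The first two sequents both say that $g$ sends each element satisfying $P$, at which it is defined, to an element satisfying $Q$. In the displayed equivalence, both sides hold at $x$ if $fx$ is undefined. If $fx$ is defined, left to right follows from the definition of a model. Conversely, if $x=pz$ and $z\Vdash q^*P$, then by (B1) $qz$ is defined and $fx=g(qz)$, so $fx\Vdash\ex_gP$.
\end{proof}

\section{Two Counterexamples}\label{sec:counter}

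It remains to show why a correction was needed. Let $\C$ be a partial cartesian category with weak comma objects, regarded as a base as in Example~\ref{ex:comma}. It has an object $I$ such that every object $X$ has exactly one total arrow $!_X:X\to I$. Suppose that some arrow $f:A\to B$ is not total. For instance, $\C$ could be sets and partial functions, and $f$ the empty function on a singleton.

\subsection{The Left Existential Rule}

Put $d={!_B}f$, which is not total. For partial functions, the sequent $d^*\bot\vdash{!_A^*}\bot$ says that $f$ never fails.

\begin{proposition}\label{prop:c1}
The sequent $d^*\bot\vdash{!_A^*}\bot$ is provable in $\W$. It has no cut-free proof in $\W$, even if Ext and $\bot$R are added.
\end{proposition}

\begin{proof}
Let $(d,\id_I,p,q)$ be a comma square. Both $q$ and ${!_A}p$ are total arrows into $I$, so they are equal, and $q^*\bot\vdash p^*{!_A^*}\bot$ is an axiom. Taking $\tau=d$ in $\ex$R, we have the proof
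\[
\rl{\rl{d^*\bot\vdash d^*\bot}{d^*\bot\vdash d^*\ex_{\id}\bot}{\coprod\mathrm R}
\qquad
\rl{q^*\bot\vdash p^*{!_A^*}\bot}{d^*\ex_{\id}\bot\vdash{!_A^*}\bot}{\coprod\mathrm L}}
{d^*\bot\vdash{!_A^*}\bot}{\mathrm{cut}} .
\]

In every rule but cut, if $\ex$ occurs in a premise then it occurs in the conclusion. So a cut-free proof of our sequent could not use $\ex$L, and by Proposition~\ref{prop:sound} the sequent would be valid in every structure. Let $M(X)$ be the set of total arrows $A\to X$, let $h$ send $u$ to $hu$ when this is total, and interpret the atoms arbitrarily. This is a structure, because $hu$ is total whenever $khu$ is, and because total arrows are maximal. At $\id_A\in M(A)$ the action of $!_A$ is defined and that of $d$ is not. So $\id_A$ refutes the sequent.
\end{proof}

\begin{remark}
This also locates an error in White's argument. Part~9 of his inversion lemma passes from $\Gamma,f^*\ex_gP\vdash\Delta$ to $h^*\Gamma,k^*P\vdash h^*\Delta$ whenever $fh\sq gk$. Applied to the right premise of the cut above, with $h=\id$ and $k=d$, it would give the cut-free proof which we have just excluded. His proof of that part uses $\sq$LR to remove a restriction idempotent from a sequent, whereas the rule can only introduce one.
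\end{remark}

\subsection{The Extension Rule}

The second counterexample does not involve $\ex$L. Put $e=\overline f$, so that $e\neq\id_A$. For partial functions, the sequent $\vdash\ex_e\top,e^*\bot$ says that each world is either in the domain of $f$ or outside it.

\begin{proposition}\label{prop:c2}
The sequent $\vdash\ex_e\top,e^*\bot$ is provable both in $\W$ and in $\Wc$ without Ext. It has no cut-free proof in either.
\end{proposition}

\begin{proof}
From $\vdash\top$, the rule $\ex$R with $\tau=\id$ gives $\vdash e^*\ex_e\top$. Weaken by $e^*\bot$ and apply Ext for $e\sq\id$, deriving Ext with one cut as in Remark~\ref{rem:ext}.

Call an arrow $u$ with target $A$ \emph{good} if $u\sq e\tau$ for some $\tau$. If $u$ is good and $u'\sq uh$, then $u'$ is good. The identity is not good: $\id\sq e\tau$ would give $e\tau=\id$, and then $e=ee\tau=e\tau=\id$.

Consider sequents with empty antecedent, whose succedent contains only formulae of the forms $u^*\bot$ and $u^*\ex_e\top$. We claim that such a sequent, if it has a cut-free proof without Ext, contains some $u^*\ex_e\top$ with $u$ good. We use induction on the proof. By the form of the sequent, the last rule is not an axiom, a left rule or a propositional rule. If it is $\ex$R, the side condition proves the claim. It is not $\bot$R, whose premise $\vdash\bot$ would contradict the inductive hypothesis. Otherwise it is Wk, Sub, $\sq$R or $\sq$LR. The premise is then a sequent of the same kind, and each $u^*\ex_e\top$ in it becomes a formula $u'^*\ex_e\top$ of the conclusion with $u'\sq uh$ for some $h$. This proves the claim, and since the identity is not good, the proposition follows.
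\end{proof}

\subsection{Evaluation}

The two counterexamples call for different remedies. The sequent of Proposition~\ref{prop:c1} is false for partial functions, so any calculus which is sound for them has to give up some theorems of $\W$. The sequent of Proposition~\ref{prop:c2} is true, and shows that repairing $\ex$L alone is not enough.

With the changes of Definition~\ref{def:corrected}, cut elimination needs only soundness, one saturation argument, a quotient, and an induction on formulae. The proof is semantic, and so supplies neither a reduction procedure nor a bound on the size of cut-free proofs. On the other hand, it uses very little of the base: no products, no splitting of idempotents, no uniqueness of mediating arrows and no pasting of squares. By Example~\ref{ex:nocomma}, even comma objects can be dispensed with, provided that $\ex\mathrm L^+$ is stated for the squares given there.

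\begin{thebibliography}{99}

\bibitem[Abbadini and Guffanti(2026)]{ag26}
Abbadini, M., and Guffanti, F. 2026. The doctrinal G\"odel's completeness theorem and the type space functor. arXiv:2607.21115.

\bibitem[Beth(1955)]{beth55}
Beth, E.~W. 1955. Semantic entailment and formal derivability. \emph{Mededelingen der Koninklijke Nederlandse Akademie van Wetenschappen, Afd.\ Letterkunde}, 18, 309--342.

\bibitem[Carboni(1987)]{carboni87}
Carboni, A. 1987. Bicategories of partial maps. \emph{Cahiers de Topologie et G\'eom\'etrie Diff\'erentielle Cat\'egoriques}, 28, 111--126.

\bibitem[Cockett and Lack(2002)]{cl02}
Cockett, J.~R.~B., and Lack, S. 2002. Restriction categories I: categories of partial maps. \emph{Theoretical Computer Science}, 270, 223--259.

\bibitem[Cockett and Lack(2007)]{cl07}
Cockett, J.~R.~B., and Lack, S. 2007. Restriction categories III: colimits, partial limits and extensivity. \emph{Mathematical Structures in Computer Science}, 17, 775--817.

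\bibitem[Dijkstra(1976)]{dijkstra76}
Dijkstra, E.~W. 1976. \emph{A Discipline of Programming}. Prentice-Hall.

\bibitem[Guffanti(2023)]{guffanti23}
Guffanti, F. 2023. Rich doctrines and Henkin's Theorem. arXiv:2310.08374.

\bibitem[Henkin(1949)]{henkin49}
Henkin, L. 1949. The completeness of the first-order functional calculus. \emph{Journal of Symbolic Logic}, 14, 159--166.

\bibitem[Hintikka(1955)]{hintikka55}
Hintikka, J. 1955. Form and content in quantification theory. \emph{Acta Philosophica Fennica}, 8, 7--55.

\bibitem[Sch\"utte(1956)]{schuette56}
Sch\"utte, K. 1956. Ein System des verkn\"upfenden Schliessens. \emph{Archiv f\"ur mathematische Logik und Grundlagenforschung}, 2, 55--67.

\bibitem[White(2008)]{white08}
White, G. 2008. Davidson and Reiter on actions. \emph{Fundamenta Informaticae}, 84.

\bibitem[White(2012)]{white12}
White, G. 2012. Reasoning about unreliable actions. arXiv:1202.0255.

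\end{thebibliography}

\end{document}
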